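# A Short Convergence Proof for Loss Gap Parity in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that train a model together may ask to benefit from it equally, each relative to the best model it could train alone. The EAGLE algorithm of Erraji, Perrot and Bellet (2026) pursues this goal by reweighting local gradient steps, and their main theorem bounds its convergence for non-convex losses. We give a shorter proof of this theorem, with the same step sizes and the stated constants. One first-order inequality controls both the smoothness of the objective and the bias of the updates, and one variance identity controls all displacements of the models. No Hessian is needed. For the recursion treated in the original proof, these two facts and a descent step are the whole argument. The published algorithm uses weights that are one round older, a case the original proof does not treat. One further elementary lemma gives the stated bound there too.

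## 1 INTRODUCTION

In federated learning, clients improve a shared model on their own data while a server periodically averages their work (McMahan et al., 2017). When the clients hold different kinds of data, the result may serve some of them much better than others. One measure of this imbalance is the spread of the *loss gaps*, where the gap of a client is its loss minus the smallest loss it could reach alone (Chu et al., 2023).

Erraji et al. (2026) penalize this spread and minimize the resulting objective with EAGLE, a form of federated averaging with adaptive client weights. Their main theorem gives an $\mathcal O(1/\sqrt T)$ bound on the mean squared gradient over $T$ rounds. Its proof uses four lemmas, on the weights, the gradient norms, the Hessians and the client drift, followed by a separate bias computation and a descent argument.

We replace the four lemmas and the bias computation by one inequality and one identity. The inequality compares the true gradient with a reweighted gradient evaluated at arbitrary points. When these points coincide it gives smoothness, and at the client models it bounds the bias. The two distances in this bound are the two terms of a variance decomposition, so they are controlled together.

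We also settle two differences between the original statement and its proof. First, the published algorithm computes its weights from the *previous* server model, whereas the proof uses the *current* one. Second, the bias bound in that proof has leading factor $8$, whereas the stated constant $\xi_1$ has leading factor $2$. We obtain the stated constant for both choices of weights.

**Related work.** The closest work is Erraji et al. (2026), whose proof adapts that of Yu et al. (2019). We know of no other proof of their theorem. We keep their Lipschitz bound on the weights and their splitting of the error into a change of weights and a change of gradients. The averaged sequence is a standard tool for local SGD, and so is the variance decomposition (Stich, 2019). There one of its two terms is discarded, while we use both. Our descent step is the usual one for biased gradients (Yu et al., 2019; Ajalloeian and Stich, 2020). For delayed weights we use the classical gradient bound for nonnegative smooth functions known as Glaeser's inequality (Glaeser, 1963). We reprove all of these facts below. Penalties on the spread of client losses were expressed as client weights by Yue et al. (2023) and by Malekmohammadi and Yu (2024). Kharaghani et al. (2025) study a variance penalty computed with information from the previous round.

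## 2 FAIR FEDERATED LEARNING: FROM LOSS GAPS TO CLIENT WEIGHTS

There are $K\ge2$ clients with losses $L_1,\dots,L_K$ on a Euclidean space $\mathcal H$. We write $\operatorname{avg}_k$ for the mean over clients and $\operatorname{avg}_{k\ne j}$ for the mean over ordered pairs of distinct clients. Let $L:=\operatorname{avg}_kL_k$ and $L_k^*:=\min L_k$.

**Definition 1 (Loss gaps and heterogeneity; Erraji et al., 2026).** The gap of client $k$ is $r_k:=L_k-L_k^*$. With $d_{kj}:=r_k-r_j$, the heterogeneity is $\Gamma:=\sup_{\theta\in\mathcal H}\max_{k,j}|d_{kj}(\theta)|$.

For a parameter $\lambda>0$, the objective is
$$F:=L+\lambda\operatorname{avg}_{k\ne j}d_{kj}^2 .$$
Since $d_{kj}=-d_{jk}$, its gradient is a weighted mean of the client gradients:
$$\nabla F=\operatorname{avg}_k w_k\nabla L_k,\qquad w_k:=1+\frac{4\lambda}{K-1}\sum_{j\ne k}d_{kj}.\tag{1}$$

## 3 EAGLE: CONVERGENCE WITH CURRENT OR DELAYED WEIGHTS

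EAGLE starts from a model $\theta^0$ and keeps the weights fixed within each round. In round $t\ge0$, every client sets $\theta_k^{(t,0)}=\theta^t$ and takes $I$ steps
$$\theta_k^{(t,\tau+1)}=\theta_k^{(t,\tau)}-\eta\,w_k^t\,\nabla L_k\big(\theta_k^{(t,\tau)};\zeta_k\big),\qquad \tau=0,\dots,I-1,\tag{2}$$
with samples $\zeta_k$ drawn independently across clients and steps. We put $\bar\theta^{(t,\tau)}:=\operatorname{avg}_k\theta_k^{(t,\tau)}$, and the server sets $\theta^{t+1}=\bar\theta^{(t,I)}$. The weights are $w_k^t=w_k(\theta^{t-\delta})$, for one of two delays $\delta$.

- **Current weights ($\delta=0$).** This is the recursion analyzed in the appendix of Erraji et al. (2026).
- **Delayed weights ($\delta=1$), with $w_k^0=1$.** This is their Algorithm 1.

### 3.1 Theoretical Analysis

We work under the original assumptions, except that second derivatives are not required. All proofs are in Appendix A.

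**Assumptions 1.** The heterogeneity $\Gamma$ is finite, $L$ is bounded from below, and each $L_k$ is differentiable. For all $k$ and $\theta$:

- (Unbiasedness) $\mathbb E[\nabla L_k(\theta;\zeta_k)]=\nabla L_k(\theta)$.
- (Variance) $\mathbb E\|\nabla L_k(\theta;\zeta_k)-\nabla L_k(\theta)\|^2\le\sigma^2$.
- (Smoothness) $\nabla L_k$ is $\beta$-Lipschitz.
- (Bounded gradients) $\|\nabla L_k(\theta;\zeta_k)\|\le B$.

**Theorem 1 (Convergence of EAGLE; Theorem 1 of Erraji et al., 2026).** *Let Assumptions 1 hold, let $\delta\in\{0,1\}$, and let $0<\eta\le 1/\big((1+4\lambda\Gamma)\beta+8\lambda B^2\big)$. Put $\Delta:=\mathbb E F(\bar\theta^{(1,1)})-\inf F$. Then for all $T,I\ge1$,*
$$\frac1{TI}\sum_{t=1}^T\sum_{\tau=1}^I\mathbb E\|\nabla F(\bar\theta^{(t,\tau)})\|^2\le\frac{2\Delta}{\eta TI}+\eta^2I^2\xi_1+\eta\frac{\sigma^2}K\xi_2,\tag{3}$$
*where*
$$\xi_1:=2B^2(1+4\lambda\Gamma)^2\big(\beta^2+32\lambda^2(\Gamma^2\beta^2+B^4)\big),$$
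$$\xi_2:=\big((1+4\lambda\Gamma)\beta+8\lambda B^2\big)(1+4\lambda\Gamma)^2 .$$
*If moreover $\eta=1/\sqrt{TI}$ and $I\le\sqrt T$, the right-hand side is*
$$\frac{2\Delta}{\sqrt{TI}}+\frac IT\xi_1+\frac{\xi_2}{\sqrt{TI}}\frac{\sigma^2}{K}=\mathcal O\big(1/\sqrt T\big).$$

For current weights, the proof uses only Lemma 1 and gives (3) with $\xi_1/3$ in place of $\xi_1$. Lemma 2 serves only to reach the stated constant for delayed weights.

### 3.2 Further Considerations

**The initial value.** The model $\bar\theta^{(1,1)}$ is random, which is why $\Delta$ contains an expectation. The proof is unchanged if all expectations are conditioned on the history up to that model. This gives (3) with $F(\bar\theta^{(1,1)})$ itself, as originally written.

**Bounded regions.** The updates (2) involve no projection, so we take $\mathcal H$ to be the whole space. Only Lemma 2 uses this. Suppose instead that the assumptions and $\Gamma$ refer to a convex region that happens to contain all client models. The result for $\delta=0$ is then unchanged, and for $\delta=1$ Lemma 1 alone gives (3) with $\frac73\xi_1$ (Remark 1).

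## 4 DISCUSSION AND CONCLUSION

The convergence theorem for EAGLE follows from one estimate on reweighted gradients, used twice. The first use removes the Hessian computation. The second, combined with a variance identity, removes the separate estimates of the client drift and of the motion of the average. The resulting bias bound holds along every sample path, and a delay in the weights adds a single term to it.

Like the original theorem, the result requires bounded stochastic gradients, finite $\Gamma$ and the participation of all clients. It concerns the weights (1), and does not cover the normalized weights used in the experiments of Erraji et al. (2026).

# Supplementary Material

## A DETAILED RESULTS AND PROOFS

We fix notation in Table 1, prove the two lemmas, and then prove the theorem.

| Notation | Definition |
|---|---|
| $a$, $p$ | $a=4\lambda\Gamma$ and $p=8\lambda B^2$ |
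| $R$, $M$ | $R=\sqrt{1+a^2}$ and $M=(1+a)\beta+p$ |
| $\rho(y)$ | $(\operatorname{avg}_k w_k(y)^2)^{1/2}$, the size of the weights at $y$ |
| $C(y)$ | $\sup_{x\ne y}\lVert\operatorname{avg}_k(w_k(x)-w_k(y))\nabla L_k(x)\rVert/\lVert x-y\rVert$, the cost of freezing them at $y$ |
| $S(y)$ | $\rho(y)\sqrt{C(y)^2+\beta^2\rho(y)^2}$ |

*Table 1: Notation used in the proofs.*

The step size condition reads $\eta M\le1$. Since $R\le1+a$, the constants of Theorem 1 satisfy
$$\xi_1\ge B^2R^2\big(p^2+2a^2\beta^2+2R^2\beta^2\big),\qquad \xi_2\ge MR^2.\tag{4}$$

The first lemma is the estimate that we use twice.

**Lemma 1 (Error of a reweighted gradient).** *For all $x,y,z_1,\dots,z_K\in\mathcal H$, we have $\rho(y)\le R$, $C(y)\le p$, and*
$$\big\|\nabla F(x)-\operatorname{avg}_kw_k(y)\nabla L_k(z_k)\big\|\le C(y)\|x-y\|+\beta\rho(y)\big(\operatorname{avg}_k\|z_k-x\|^2\big)^{1/2}.\tag{5}$$

*Proof.* The weights have mean $1$ because $d_{kj}=-d_{jk}$. By Jensen's inequality,
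$$0\le\rho(y)^2-1=\operatorname{avg}_k(w_k(y)-1)^2\le16\lambda^2\operatorname{avg}_{k\ne j}d_{kj}(y)^2\le a^2.\tag{6}$$
Unbiasedness gives $\|\nabla L_k\|\le B$. Each $w_k$ is therefore $8\lambda B$-Lipschitz, and $C(y)\le p$. By (1), the vector in (5) equals
$$\operatorname{avg}_k\big(w_k(x)-w_k(y)\big)\nabla L_k(x)+\operatorname{avg}_kw_k(y)\big(\nabla L_k(x)-\nabla L_k(z_k)\big).$$
Bound the first term by the definition of $C(y)$, and the second by smoothness and Cauchy–Schwarz. ∎

The second lemma is needed only for $\delta=1$. It says that $\rho$ and $C$ cannot both be large: large weights require differences $d_{kj}$ close to their extreme values $\pm\Gamma$, where they vary slowly.

**Lemma 2 (Large weights vary slowly).** *For all $y\in\mathcal H$, we have $C(y)\le2a\beta$ and $S(y)^2\le\frac{64}{27}\beta^2R^4$.*

*Proof.* Fix $d=d_{kj}$, whose gradient is $2\beta$-Lipschitz. For either function $f=\Gamma\pm d$ and all $x,h$,
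$$0\le f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\beta\|h\|^2 .$$
Minimizing over $h$ gives Glaeser's inequality $\|\nabla f\|^2\le4\beta f$, hence $\|\nabla d\|^2\le4\beta(\Gamma-|d|)$. Substituting it back gives $f(x+h)\le(\sqrt{f(x)}+\sqrt\beta\|h\|)^2$, so $\sqrt f$ is $\sqrt\beta$-Lipschitz.

Choose the sign for which $f(y)=\Gamma-|d(y)|$, and factor $f(x)-f(y)$ as a difference of squares. This yields
$$\begin{aligned}|d(x)-d(y)|\,\|\nabla d(x)\|&\le2\beta\|x-y\|\big(\sqrt{f(x)}+\sqrt{f(y)}\big)\sqrt{\Gamma-|d(x)|}\\&\le2\beta\|x-y\|\big(\Gamma+\sqrt{\Gamma^2-d(y)^2}\big),\end{aligned}$$
where we used $f(x)\le\Gamma+|d(x)|$ and $\Gamma-|d(x)|\le\Gamma+|d(y)|$.

By antisymmetry, the vector in the definition of $C(y)$ is $2\lambda\operatorname{avg}_{k\ne j}(d_{kj}(x)-d_{kj}(y))\nabla d_{kj}(x)$. Concavity of the square root and (6) now give
$$C(y)\le\beta(a+u),\qquad u:=\sqrt{R^2-\rho(y)^2}\le a .$$
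This proves the first claim. For the second, use $C(y)\le\beta(R+u)$ and $\rho(y)^2=R^2-u^2$, and then the AM–GM inequality:
$$S(y)^2\le\beta^2R\,(2R-2u)(R+u)^2\le\beta^2R\,(4R/3)^3.\qquad∎$$

**Theorem 1 (restated).** *Under Assumptions 1, if $\delta\in\{0,1\}$ and $0<\eta\le1/M$, then (3) holds. Its right-hand side is $\mathcal O(1/\sqrt T)$ when $\eta=1/\sqrt{TI}$ and $I\le\sqrt T$.*

*Proof.* For $n=tI+\tau$ with $t\ge1$ and $0\le\tau<I$, put
$$x_n:=\bar\theta^{(t,\tau)},\qquad v_n:=\operatorname{avg}_kw_k^t\nabla L_k\big(\theta_k^{(t,\tau)}\big),\qquad b_n:=\nabla F(x_n)-v_n .$$
Since $\bar\theta^{(t,I)}=\bar\theta^{(t+1,0)}$, the sum in (3) runs over $n=I+1,\dots,(T+1)I$. Each value of $\tau$ occurs $T$ times in this range.

*Descent.* Taking all $z_k=y$ in (5) shows that $\nabla F$ is $M$-Lipschitz. Given the past, $(x_n-x_{n+1})/\eta$ has mean $v_n$, and its variance is at most $R^2\sigma^2/K$ because the clients sample independently. Write $\mathbb E_n$ for the expectation given the past. Using $\eta M\le1$ and (4),
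$$\begin{aligned}\mathbb E_nF(x_{n+1})-F(x_n)&\le-\eta\langle\nabla F(x_n),v_n\rangle+\frac{M\eta^2}2\Big(\|v_n\|^2+\frac{R^2\sigma^2}K\Big)\\&\le\frac\eta2\Big(-\|\nabla F(x_n)\|^2+\|b_n\|^2+\eta\frac{\sigma^2}K\xi_2\Big).\end{aligned}$$
Take expectations and sum over $n$. The left-hand side telescopes, so (3) follows once we show that the mean of $\|b_n\|^2$ over the range is at most $\eta^2I^2\xi_1$.

*Bias.* Let $y=\theta^{t-\delta}$ and $z_k=\theta_k^{(t,\tau)}$. The $z_k$ have mean $x_n$, and (2) gives $\|z_k-\theta^t\|\le\eta\tau B|w_k(y)|$. Hence
$$\|x_n-\theta^t\|^2+\operatorname{avg}_k\|z_k-x_n\|^2=\operatorname{avg}_k\|z_k-\theta^t\|^2\le\big(\eta\tau B\rho(y)\big)^2.\tag{7}$$
In every round, including round $0$, a step moves the average by at most $\eta BR$. Thus $\|x_n-y\|\le\delta\eta IBR+\|x_n-\theta^t\|$. Insert this in (5), and apply Cauchy–Schwarz in $\mathbb R^2$ with (7). With $\bar C:=\sup C$ and $\bar S:=\sup S$, we obtain
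$$\|b_n\|\le\eta IB\Big(\delta R\bar C+\frac\tau I\,\bar S\Big).\tag{8}$$

*Current weights.* Lemma 1 and (4) give $B^2\bar S^2\le B^2R^2(p^2+\beta^2R^2)\le\xi_1$. For $\delta=0$ we therefore have $\|b_n\|^2\le\eta^2\tau^2\xi_1$, whose mean is at most $\eta^2I^2\xi_1/3$.

*Delayed weights.* For $\delta=1$, the bound (8) is nondecreasing in $\tau$. The mean of $\|b_n\|^2/(\eta IB)^2$ is therefore at most
$$\int_0^1(R\bar C+s\bar S)^2\,ds=R^2\bar C^2+R\bar C\bar S+\tfrac13\bar S^2\le\tfrac32R^2\bar C^2+\tfrac56\bar S^2 .$$
Since $\bar C\le p$ and $\bar C\le2a\beta$, we have $\frac32\bar C^2\le p^2+2a^2\beta^2$. Lemma 2 also gives $\frac56\bar S^2\le\frac{160}{81}\beta^2R^4\le2\beta^2R^4$. By (4), the integral is at most $\xi_1/B^2$. This proves (3) in both cases.

*Rate.* Substitute $\eta=1/\sqrt{TI}$ in (3), and note that $I/T\le1/\sqrt T$. The quantity $\Delta$ stays bounded as $T$ grows, because $\|\nabla F\|\le BR$ and $\|\bar\theta^{(1,1)}-\theta^0\|\le\eta(I+1)BR\le2BR$. ∎

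**Remark 1 (Delayed weights without Lemma 2).** By Lemma 1 and (4), both $BR\bar C$ and $B\bar S$ are at most $\sqrt{\xi_1}$. Since $\int_0^1(1+s)^2\,ds=\frac73$, inequality (8) already gives (3) for $\delta=1$ with $\frac73\xi_1$ in place of $\xi_1$. This argument and the one for $\delta=0$ use the assumptions only on a convex set containing the client models.
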